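\documentclass{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,pifont,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Dx}{\mathcal{D}_x}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Cost of Exact Metric Tensors on Neuromanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a classifier with $S$ connections, $C$ classes and $n$ inputs, a gradient costs $O(nS)$ operations. The diagonal of the Fisher information matrix can be estimated at the same cost by random probes, but the standard exact computation is $C$ times more expensive. We prove that this factor is necessary under the Strong Exponential Time Hypothesis (SETH). Computing even the trace to $O(\log S)$ significant bits takes time $(nSC)^{1-o(1)}$, at every polynomial scaling of $n$ and $C$ with $S$. The bound holds for all algorithms, including those that inspect the weights, and for all the usual activation functions. We obtain equally tight bounds for off-diagonal entries, Laplacians and divergences, where even deciding whether the answer is zero is hard. The proof encodes $2^N$ truth assignments as closed walks in a graph of size about $2^{N/2}$. As a by-product, SETH implies the $k$-Cycle Hypothesis of fine-grained complexity.
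\end{abstract}

\section{Introduction}

The parameters $\theta$ of a neural classifier form a manifold, the neuromanifold, whose geometry is given by the Fisher information matrix (FIM) \citep{amari}. Let $z(x,\theta)\in\mathbb{R}^C$ be the logits, let $p=\mathrm{SoftMax}(z)$, and let $\Dx$ be a set of $n$ inputs. Then
\begin{equation}\label{eq:fim}
\F(\theta)=\sum_{x\in\Dx}\Big(\frac{\partial z}{\partial\theta}\Big)^{\!\top}\I(z)\,\frac{\partial z}{\partial\theta},
\qquad \I(z)=\diag(p)-pp^\top .
\end{equation}
This matrix is too large to store. Optimizers, pruning rules and continual learning methods therefore work with its trace, its diagonal or a few other entries.

There are two standard ways to obtain the diagonal. If one pass through the network costs $O(S)$, then $C$ backward passes per input give it exactly, in $O(nSC)$ operations. Alternatively, one backpropagates random probes \citep{hutchinson,mss}. \citet[Theorem~11]{sun} shows that a single pass over the data gives an unbiased estimate of every diagonal entry with coefficient of variation (CV) at most $\sqrt2$. A median of means then reaches relative error $\varepsilon$ in all entries with $O(nS\varepsilon^{-2}\log S)$ operations. The first method pays for the classes and the second pays for the accuracy.

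Must one pay for either? For first derivatives the answer is no: all partial derivatives of a function are available exactly, at a constant multiple of the cost of evaluating it \citep{bs}. A similar principle for the diagonal FIM would make random estimates unnecessary. Lower bounds on the number of matrix--vector products cannot exclude such a principle, because an algorithm is free to look inside the network, as backpropagation does. The closest result that allows this is due to \citet[Section~6]{mss}, who reduce matrix multiplication to computing a Hessian diagonal. Their reduction can yield at most $S^{\omega/2}$, where $\omega$ is the matrix multiplication exponent. This is below $S^{1.19}$ \citep{alman}, and at most $S^{9/8}$ by a recent preprint \citep{openai}. The known algorithms take up to $S^2$ operations for a single input.

We close this gap under SETH. Our contributions are:
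\ding{172} a reduction from satisfiability to the trace of a product of sparse matrices that loses essentially nothing in the exponent;
\ding{173} a proof that $nSC$ is the optimal cost of the trace and the diagonal of the FIM at high precision (Theorem~\ref{thm:main}), so that every cheaper method must pay a power of $1/\varepsilon$;
\ding{174} tight lower bounds for approximating off-diagonal entries, Laplacians and divergences within any factor;
\ding{175} a proof of the $k$-Cycle Hypothesis from SETH (Theorem~\ref{thm:cycle}).

Section~\ref{sec:core} treats traces in graphs. Section~\ref{sec:nn} transfers the result to the neuromanifold, and Section~\ref{sec:other} to other quantities. Sections~\ref{sec:related} and~\ref{sec:con} discuss earlier work and limitations. All proofs are in the appendices.

\subsubsection*{Notations and Conventions}

A \emph{network} is a directed acyclic graph with input nodes, hidden units and output nodes. Every edge has a weight, every non-input node has a bias, and $\theta$ collects all of them. A hidden unit applies an activation $\sigma$ to its affine input, and an output node is affine. The \emph{size} is the number of nodes plus edges. The \emph{depth} is the length of a longest directed path. Unless specified, $\sigma$ is any fixed one of ReLU, $\tanh$, the logistic function, softplus, SiLU and GELU. Our ReLU networks are never evaluated at a kink.

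We write $[K]=\{0,\dots,K-1\}$, $e_u$ for a standard basis vector, and $\Vert\cdot\Vert$ for the Euclidean norm. Throughout, $\alpha\ge0$ and $0<\gamma\le1$ are arbitrary constants, and
\[
\Gamma\coloneqq1+\alpha+\gamma .
\]
An \emph{$S$-instance} is a classifier of size at most $S$ with $C\le S^\gamma$ classes, together with $n\le S^\alpha$ inputs. The exact method thus costs $O(S^\Gamma)$ operations.

Algorithms run on a word RAM and may be randomized, with error probability at most $1/3$. All our reductions are deterministic. SETH \citep{ip} states that for every $\kappa>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\kappa)N})$.

\section{Traces of Sparse Layered Graphs}\label{sec:core}

We first isolate the combinatorial problem behind \eqref{eq:fim}. A \emph{gated graph} $G$ of depth $\Lambda$ is a directed graph with layers $V_0,\dots,V_\Lambda$, in which every edge goes from a layer to the next. The layers $V_0$ and $V_\Lambda$ are two copies of a set $U$ of $B$ \emph{terminals}. A vertex in any other layer may carry a \emph{label}, which is a partial assignment to $m$ Boolean variables. Given $x\in\{0,1\}^m$, a vertex is \emph{open} if it has no label or its label agrees with $x$. Let $M_{u'u}(x)$ be the number of paths from $u\in V_0$ to $u'\in V_\Lambda$ through open vertices, and put
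\[
\TT(G)\coloneqq\sum_{x\in\{0,1\}^m}\tr\,M(x).
\]
The size $|G|$ is the sum of $m$, the numbers of vertices and edges, and the lengths of all labels. One sweep of the graph for each $x$ and each terminal computes $\TT(G)$ in $O(2^mB|G|)$ operations.

We encode computations of the following kind. A \emph{$(T,r,W)$-program} on $N$ Boolean variables has $W$ states, an initial state, a set of accepting states, and $T\ge1$ stages. Stage $t\in[T]$ reads a fixed set $R_t$ of at most $r$ variables. It replaces the state $s$ by $f_t(s,\pi)$, where $\pi$ lists the values read and $f_t$ is given as a table. An assignment is accepted if the final state is accepting. A variable may be read in many stages.

\begin{lemma}[Two Halves of an Assignment in One Position]\label{lem:encode}
Consider a $(T,r,W)$-program on $m+m'+2Db$ variables, where $D,b\ge1$, and let $K=2^b$. There is a gated graph $G$ with $m$ label variables, $B=K^D$ terminals and depth $(T+1)(D+2)$ such that $\TT(G)$ is the number of accepted assignments, and
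\begin{equation}\label{eq:size}
|G|\le m+2^{m'}K^D\cdot12\,D^2K^3\,(T+1)^{D+2}\,W\,4^r .
\end{equation}
It can be constructed in time linear in the right-hand side, up to polylogarithmic factors.
\end{lemma}

The point is that $2Db$ variables, which have $K^{2D}$ assignments, contribute only $K^D$ to the size, up to factors that we will make negligible. Write these variables as two digit vectors $u,v\in[K]^D$. The intended path visits the positions
\[
u,\quad u+v,\quad u+2v,\quad\dots,\quad u+Tv,\quad u .
\]
One position carries about half of the information in $(u,v)$, but two consecutive positions determine all of it. Every stage can therefore read whichever variables it needs while the path moves. The move is made one digit at a time, which keeps the graph sparse.

A path cannot remember $v$, so it may take different steps $v^{(0)},\dots,v^{(T-1)}$ and then return by $-T\bar v$. If it ends where it began, then $\sum_tv^{(t)}=T\bar v$, and hence
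\begin{equation}\label{eq:convex}
\sum_{t\in[T]}\Vert v^{(t)}\Vert^2-T\Vert\bar v\Vert^2=\sum_{t\in[T]}\Vert v^{(t)}-\bar v\Vert^2 .
\end{equation}
A small counter can check that the left-hand side is zero, which forces all steps to be equal. This is the convexity argument of \citet{behrend}. The requirement that the path end where it began needs no memory, because the trace imposes it.

\begin{theorem}[Hardness of the Trace]\label{thm:trace}
Assume SETH. For every $\delta>0$ there is a $\Lambda$ such that no algorithm decides whether $\TT(G)=0$ in time $O(S^{\Gamma-\delta})$ for all gated graphs of depth $\Lambda$ with $|G|\le S$, $B\le S^\gamma$ and $2^m\le S^\alpha$.
\end{theorem}

\begin{remark}
When $\alpha=0$ there are no labels, and $\TT(G)$ is the trace of a product of $\Lambda$ sparse $0/1$ matrices. Multiplying this product by a vector takes linear time. For $\gamma=1$, its trace takes essentially quadratic time.
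\end{remark}

\section{FIM for Classifier Networks --- Lower Bounds}\label{sec:nn}

\subsection{Trace and Diagonal}

We turn vertices into hidden units, label variables into inputs, and terminals into classes. A skip connection of weight $\eta$ then makes a rescaled copy of $M(x)+\eta I$, up to the scale of each term, appear in the Jacobian. Comparing $\eta=1$ with $\eta=-1$ isolates the trace.

\begin{lemma}\label{lem:net}
Let $G$ be a gated graph of depth $\Lambda$. One can construct a network of size $S=O(|G|)$ and depth at most $L=\Lambda+1$, with $C=2B$ classes and $\Dx=\{0,1\}^m$, and three parameter vectors $\theta_{-1},\theta_0,\theta_1$, such that
\begin{equation}\label{eq:polar}
\left|\frac{C}{16\rho^{L+1}}\Big(\tr\,\F(\theta_1)-\tr\,\F(\theta_{-1})\Big)-\TT(G)\right|\le\frac18,
\qquad
\tr\,\F(\theta_\eta)\le2^mC\,S^{2L+1}.
\end{equation}
Here $\rho\in\{\frac14,\frac12,1\}$ depends only on $\sigma$. All parameters are integers of absolute value $O((m+1)(m+\Lambda\log|G|))$. If $\sigma$ is ReLU, there are also $B$ disjoint pairs of parameters $(\beta_u,\beta'_u)$, $u\in U$, with
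\begin{equation}\label{eq:off}
\F_{\beta_u\beta'_u}(\theta_0)=\frac1C\sum_{x\in\Dx}M_{uu}(x).
\end{equation}
\end{lemma}

Combining this with Theorem~\ref{thm:trace} gives our main result.

\begin{theorem}[One Backward Pass per Class Is Optimal]\label{thm:main}
Assume SETH. For every $\delta>0$ there are constants $L$ and $a$ such that no algorithm approximates $\tr\,\F(\theta)$ to relative error $S^{-a}$ in time $O(S^{\Gamma-\delta})$ on all $S$-instances of depth at most $L$. This holds even for binary inputs and integer parameters of absolute value $O(\log^2S)$.
\end{theorem}

An entrywise approximation of the diagonal gives the trace with the same relative error, so the bound also applies to the diagonal. Since $\alpha$ and $\gamma$ are arbitrary, no polynomial saving is possible in any of the three factors of $nSC$, whether by sharing work among classes, among inputs, or among parts of the network.

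\begin{remark}
The proof is unchanged if $\I(z)$ is replaced by $\diag(p)$ in \eqref{eq:fim}. Thus the trace of the deterministic upper bound of \citet[Proposition~5]{sun} is as hard to evaluate as that of the FIM.
\end{remark}

\begin{remark}
In a ReLU network the logits are locally affine in each single parameter. The diagonal of the Hessian of the cross-entropy loss therefore equals the diagonal of $\F$, whatever the labels are. Theorem~\ref{thm:main} applies to it as well.
\end{remark}

\subsection{Off-Diagonal Entries and Random Estimates}

On the diagonal, random probes make a constant relative error cheap. This fails already for blocks of size $2\times2$.

\begin{theorem}[Off-Diagonal Entries]\label{thm:off}
Assume SETH. For every $\delta>0$ there is an $L$ such that the following problem cannot be solved in time $O(S^{\Gamma-\delta})$. Given a ReLU $S$-instance of depth at most $L$ and a list of disjoint pairs $(i,j)$ of parameters, decide whether $\F_{ij}(\theta)=0$ for all listed pairs.
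\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:off} limit what any variance reduction technique can achieve.

\begin{corollary}\label{cor:est}
Assume SETH and fix $\delta>0$.
\begin{enumerate}
\item[(i)] There is a $c>0$ such that no algorithm approximates $\tr\,\F$ to relative error $\varepsilon$ in time $O(S^{\Gamma-\delta}\varepsilon^{-c})$ for all $S$-instances and all $\varepsilon\in(0,1)$.
\item[(ii)] With $a$ as in Theorem~\ref{thm:main}, no unbiased estimator of the diagonal that runs in time $O(S^{\Gamma-\delta})$ has CV at most $S^{-a}/2$ in every entry on all $S$-instances.
\item[(iii)] No unbiased estimator of the entries listed in Theorem~\ref{thm:off} that runs in time $O(S^{\Gamma-\delta})$ always has standard deviation $O(|\F_{ij}|)$.
\end{enumerate}
\end{corollary}

By (i), a cost that is logarithmic in $1/\varepsilon$ is impossible unless one pays for essentially all $C$ passes. By (iii), the bounded CV of Hutchinson's estimate does not extend beyond the diagonal for any cheap estimator. Off the diagonal, its error has to be measured against $\sqrt{\F_{ii}\F_{jj}}$.

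\subsection{A Weaker Hypothesis}

Lemma~\ref{lem:encode} is not specific to CNF formulas. If the depth is allowed to grow slowly, the lower bound survives even if SETH fails.

\begin{theorem}\label{thm:bp}
Suppose that, for some $\alpha$, $\gamma$ and $\delta>0$, an algorithm approximates $\tr\,\F$ to relative error $\varepsilon$ on ReLU $S$-instances of any depth $L$ in time $S^{\Gamma-\delta}(L+\log(1/\varepsilon))^{O(1)}$. Then, for some $\kappa>0$, the satisfying assignments of any deterministic branching program with $N$ variables and $2^{o(N)}$ nodes can be counted in time $2^{(1-\kappa)N+o(N)}$.
\end{theorem}

These programs include all De Morgan formulas of size $2^{o(N)}$. The hardness of their satisfiability problem is a much weaker assumption than SETH \citep{ahww}.

\section{Divergences, Laplacians and Cycles}\label{sec:other}

Continuous normalizing flows need the divergence of a network \citep{ffjord}, and neural solvers for differential equations need its Laplacian \citep{hu}. With $d$ input coordinates, automatic differentiation computes either in $O(Sd)$ operations. Hutchinson's method is widely used to avoid the factor $d$.

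\begin{theorem}[Differential Operators]\label{thm:lap}
Assume SETH. For every $\delta>0$ there is an $L$ such that, for $\tanh$ networks of size at most $S$ and depth at most $L$ with $d\le S^\gamma$ input coordinates and parameters in $\{-1,0,1\}$, neither of the following can be decided in time $O(S^{1+\gamma-\delta})$:
\begin{enumerate}
\item[(i)] whether a network $f:\mathbb{R}^d\to\mathbb{R}^d$ has zero divergence at the origin;
\item[(ii)] whether a network $\varphi:\mathbb{R}^d\to\mathbb{R}$ has zero Laplacian at the origin.
\end{enumerate}
\end{theorem}

In particular, these quantities cannot be approximated within any finite factor in that time.

A directed cycle of fixed length $k$ can be found in a graph with $E$ edges in time $O(E^{2-1/\lceil k/2\rceil})$ \citep{ayz}. The $k$-Cycle Hypothesis asserts that the best exponent tends to $2$ as $k$ grows. It has served as a separate assumption for lower bounds on dynamic graph problems and girth approximation \citep{ancona,dv}.

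\begin{theorem}[SETH Implies the $k$-Cycle Hypothesis]\label{thm:cycle}
Assume SETH. For every $\delta>0$ there is a $k$ such that no algorithm detects a $k$-cycle in directed graphs with $E$ edges in time $O(E^{2-\delta})$.
\end{theorem}

\section{Related Work}\label{sec:related}

Exact and sampled curvature diagonals are implemented by \citet{backpack}. Random backpropagation of curvature goes back to \citet{mss}. \citet{sun} bounds the variance of the Fisher version and leaves variance reduction for future work, which motivated this paper. \citet{hupp} improve the dependence of trace estimation on $\varepsilon$ and prove lower bounds on the number of matrix--vector products. A recent lower bound for diagonals in that model is given by \citet{liaw}. Such bounds are unconditional, but they apply only to algorithms that treat the matrix as a black box.

Among results for unrestricted algorithms, \citet{mss} is the closest. \citet{bolte} relate the cost of several directional derivatives to matrix multiplication. \citet{musco} reduce triangle detection to the accurate computation of spectral sums. \citet{cd} obtain cheap divergences by restricting the architecture, and Theorem~\ref{thm:lap} shows that some restriction is needed.

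\citet{lvw} reduce clique and hyperclique problems to cycle problems in sparse graphs. They obtain nearly quadratic bounds for weighted cycles and for combinatorial algorithms. For unweighted cycles and general algorithms, they obtain exponents approaching $3/2$ from the hardness of Max-3-SAT; see also \citet{lv}. In their reduction a vertex stores a subset of the variables, and checking every triple forces it to store about two thirds of them. Our positions $u+tv$ store half of the information, however wide the constraints are. We know of no earlier derivation of the $k$-Cycle Hypothesis from SETH, nor of an earlier tight bound for the derivatives studied here.

The ingredients of Lemma~\ref{lem:encode} are classical. Identity~\eqref{eq:convex} underlies the progression-free sets of \citet{behrend}, and the resulting graphs of \citet{rs} and \citet{alon}, in which every short cycle of the relevant kind is an intended one. In tensor language, matrix multiplication and longer cycles contain diagonals of nearly quadratic size \citep{strassen,vc}. \citet{abhs} use average-free sets to enforce consistency in a reduction from SETH to Subset Sum. Processing one digit at a time is the idea of \citet{yates}. Our observation is that these fit together: the dense graphs above factor into sparse layers when each step inspects only a few bits of the cycle it lies on.

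\section{Conclusion}\label{sec:con}

Under SETH, the Fisher metric has no analogue of the cheap gradient principle. An algorithm for its trace or diagonal must pay either for essentially every class or for a power of the inverse error, and the exact method is optimal at high precision.

The results have three limitations. First, they are conditional worst-case bounds. Second, the hard networks are sparsely connected. This cannot be dropped: with fully connected layers of width $C$, fast matrix multiplication already performs $C$ backward passes in $O(LC^{\omega+o(1)})$ operations. Third, our constants $L$ and $a$ grow as $\delta$ decreases. We therefore do not determine the best exponent of $1/\varepsilon$, and it remains open whether the $\varepsilon^{-2}$ of Hutchinson's diagonal estimate is optimal among all algorithms.

\appendix

\section{Proof of Lemma 1}

\begin{proof}
Write an assignment as $(x,c,u,v)$, with $x\in\{0,1\}^m$, $c\in\{0,1\}^{m'}$ and $u,v\in[K]^D$. For $j=1,\dots,D$, \emph{block $j$} consists of the $2b$ variables that are the binary digits of $u_j$ and $v_j$. The terminal set is $U=[K]^D$.

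\paragraph{Construction.}
We describe a nondeterministic procedure. Its registers are a position $w\in\mathbb{Z}^D$, a copy of $c$, an integer counter $\tau$, a program state $s$, and a buffer $\pi$. Starting at a terminal $u$, it makes the following moves. If a move has no legal choice, the run stops.
\begin{enumerate}
\item \emph{Start.} Choose $c$. Set $w=u$ and $\tau=0$, and let $s$ be the initial state.
\item For $t=0,\dots,T-1$, make $D+2$ moves:
\begin{enumerate}
\item \emph{Guess.} Choose $\pi\in\{0,1\}^{R_t}$ that agrees with $c$ on their common variables.
\item \emph{Advance}, once for each $j=1,\dots,D$. Choose $v^{(t)}_j\in[K]$ such that
\[
u^{(t)}_j\coloneqq w_j-t\,v^{(t)}_j\in[K]
\]
and $\pi$ agrees with $(u^{(t)}_j,v^{(t)}_j)$ on the variables of block $j$ that lie in $R_t$. Add $v^{(t)}_j$ to $w_j$ and $(v^{(t)}_j)^2$ to $\tau$.
\item \emph{Update.} Replace $s$ by $f_t(s,\pi)$ and erase $\pi$.
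\end{enumerate}
\item \emph{Return}, once for each $j=1,\dots,D$. Choose $\bar v_j\in[K]$ with $w_j-T\bar v_j\in[K]$ and $\tau\ge T\bar v_j^2$. Subtract $T\bar v_j$ from $w_j$ and $T\bar v_j^2$ from $\tau$.
\item \emph{Exit.} If $\tau=0$ and $s$ is accepting, move to the terminal $w\in V_\Lambda$.
\end{enumerate}
The numbers $u^{(t)}_j$, $v^{(t)}_j$ and $\bar v_j$ are not stored. There are $\Lambda=1+T(D+2)+D+1=(T+1)(D+2)$ moves. For $0<i<\Lambda$, let $V_i$ be the set of register contents reachable after $i$ moves, and let the edges be the legal moves. Label each vertex reached by a Guess move with the restriction of $\pi$ to the variables of $x$. No other vertex has a label. Different choices in a move give different register contents, so the paths from a given terminal correspond bijectively to the legal sequences of choices.

\paragraph{Size.}
An Advance move sets $w_j=u^{(t)}_j+(t+1)v^{(t)}_j$, so we always have $w\in[(T+1)K]^D$. Also $0\le\tau\le TD(K-1)^2$. Each layer therefore has at most
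\[
2^{m'}\,\big((T+1)K\big)^D\,(T+1)DK^2\,W\,2^r
\]
vertices. A vertex of $V_1$ has one incoming edge. A vertex outside $V_0$ has at most $K2^r$ outgoing edges and a label of length at most $r$. So each vertex accounts for at most $2+r+K2^r\le3K2^r$ units of size. There are $\Lambda+1\le4(T+1)D$ layers, and \eqref{eq:size} follows. The graph is built by listing its layers in order.

\paragraph{Correctness.}
Fix $x$, and take a path through open vertices from $u\in V_0$ to the same terminal $u\in V_\Lambda$. Since the position returns to $u$, we have $\sum_tv^{(t)}=T\bar v$. Since the final counter is zero, we have $\sum_t\Vert v^{(t)}\Vert^2=T\Vert\bar v\Vert^2$. By \eqref{eq:convex}, $v^{(t)}=\bar v$ for every $t$. Call this vector $v$.

Stage $t$ thus begins at position $u+tv$, and so $u^{(t)}=u$ for every $t$. The buffer of stage $t$ agrees with $x$ because the labelled vertex is open, with $c$ by the Guess move, and with $(u,v)$ by the Advance moves. It is therefore the restriction of $(x,c,u,v)$ to $R_t$. Hence $s$ follows the run of the program on this assignment, and the Exit move shows that the assignment is accepted. Moreover, $(x,c,u,v)$ determines every choice along the path.

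Conversely, let $(x,c,u,v)$ be accepted. Choose $c$, take $v^{(t)}=\bar v=v$, and always guess the true values. All Guess and Advance moves are legal, and all vertices visited are open. Before the $j$-th Return move we have $w_j=u_j+Tv_j$ and $\tau=T\sum_{i\ge j}v_i^2$, so that move is legal too. The path exits at $u$.

Thus $\tr\,M(x)$ is the number of triples $(c,u,v)$ for which $(x,c,u,v)$ is accepted. Summing over $x$ finishes the proof.
\end{proof}

\section{Proof of Theorem 2}\label{app:trace}

\begin{proof}
Decreasing $\delta$ strengthens the statement, so assume $\delta<\gamma$. Put
\[
\kappa=\frac{\delta}{2\Gamma},\qquad D=\lceil12/\kappa\rceil .
\]
For a program on $N$ variables, let $\nu=N/\Gamma$ and
\[
m=\lceil\alpha\nu\rceil,\qquad m'=\lceil(1-\gamma)\nu\rceil,\qquad b=\lceil\gamma\nu/D\rceil,\qquad S=\lceil2^{(1+\kappa)\nu}\rceil .
\]
Then $m+m'+2Db\ge N$. Add unused variables to get equality; this multiplies the number of accepted assignments by a known power of two. With $K=2^b$,
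\[
2^{m'}K^D\le2^{\nu+D+1},\qquad K^3\le8\cdot2^{\kappa\nu/4}.
\]
Suppose that the program satisfies
\begin{equation}\label{eq:small}
(T+1)^{D+2}\,W\,4^r\le2^{\kappa\nu/2}.
\end{equation}
Then Lemma~\ref{lem:encode} gives a graph with $|G|=O(2^{(1+3\kappa/4)\nu})$. For large $N$ it satisfies $|G|\le S$, $B\le2^{\gamma\nu+D}\le S^\gamma$ and $2^m\le S^\alpha$, and it is built in time $O(S)$. Since $(1+\kappa)(\Gamma-\delta)\le\Gamma-\delta/2$, we have
\begin{equation}\label{eq:saving}
S\le S^{\Gamma-\delta}=O\big(2^{(1-\kappa)N}\big).
\end{equation}

By SETH, fix $q$ such that $q$-CNF satisfiability cannot be decided in time $O(2^{(1-\kappa/3)N})$. We use the sparsification lemma \citep{ipz}. It gives a constant $c_1=c_1(q,\kappa)$ and a deterministic algorithm that, in time $2^{\kappa N/2}N^{O(1)}$, writes any $q$-CNF on $N$ variables as a disjunction of at most $2^{\kappa N/2}$ $q$-CNFs on the same variables, each with at most $c_1N$ clauses.

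Fix an integer $T>16qc_1\Gamma/\kappa$. Split the clauses of each sparse formula into $T$ groups of at most $\lceil c_1N/T\rceil$ clauses. Stage $t$ reads the variables of group $t$, and the state records whether a clause has been violated. This is a $(T,r,2)$-program with $r\le q\lceil c_1N/T\rceil\le\kappa\nu/16+q$. As $T$, $D$ and $q$ are constants, \eqref{eq:small} holds for large $N$.

Let $\Lambda=(T+1)(D+2)$, which does not depend on $N$. Suppose an algorithm as in the statement exists for this $\Lambda$. Run it on the graph of each sparse formula, with $O(N)$ repetitions and a majority vote. The original formula is satisfiable if and only if some graph has $\TT(G)\ne0$. By \eqref{eq:saving}, the total time is $2^{(1-\kappa/2)N}N^{O(1)}$. This contradicts the choice of $q$.
\end{proof}

\section{Proof of Lemma 3}

\begin{proof}
Let $g_0=1$ for ReLU and $g_0=0$ for the other activations, and put $\rho=\sigma'(g_0)$. Then $\rho=1$ for ReLU and $\tanh$, $\rho=\frac14$ for the logistic function, and $\rho=\frac12$ for softplus, SiLU and GELU. Each of the six functions satisfies
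\begin{equation}\label{eq:act}
|\sigma(g)|\le1,\quad|\sigma'(g)|\le1\quad\text{if $g=g_0$ or $g\le-1$};
\qquad|\sigma'(g)|\le4\exp(g/2)\quad\text{if $g\le-1$}.
\end{equation}

\paragraph{Construction.}
Let $\lambda\ge2$ be an integer, chosen below. For a vertex $\zeta$ of $G$ define
\[
g_\zeta(x)=g_0-\lambda\cdot\#\{\text{variables on which the label of $\zeta$ disagrees with $x$}\}.
\]
This is an affine function of $x\in\{0,1\}^m$ with integer coefficients. It equals $g_0$ if $\zeta$ is open, and is at most $1-\lambda\le-1$ otherwise. Give each vertex two hidden units,
\[
h_\zeta=\sigma\Big(g_\zeta(x)+\sum_{\zeta'\to\zeta}\Delta_{\zeta'}\Big),\qquad
\bar h_\zeta=\sigma\big(g_\zeta(x)\big),\qquad\text{where }\Delta_\zeta\coloneqq h_\zeta-\bar h_\zeta .
\]
The input coordinate $x_i$ is connected to these units only if it occurs in the label of $\zeta$. In particular, the units of $V_0$ have a bias and no incoming edge.

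Write $u^0\in V_0$ and $u^\Lambda\in V_\Lambda$ for the two copies of $u\in U$. There are two classes for each terminal. In $\theta_\eta$, for $\eta\in\{-1,0,1\}$, their logits are
\[
z_{u,\pm}=\pm\big(\Delta_{u^\Lambda}+\eta\,\Delta_{u^0}\big),
\]
with output biases equal to zero. The network has size $O(|G|)$ and depth at most $L=\Lambda+1$.

By induction on the layer, $\Delta_\zeta=0$ for every $\zeta$ and every $x\in\Dx$. So both units of $\zeta$ are evaluated at $g_\zeta(x)$, which for ReLU is nonzero. All logits vanish. Consequently, for every $x$ and $\eta$,
\[
\I(z)=\frac1CI-\frac1{C^2}\mathbf{1}\mathbf{1}^\top .
\]

\paragraph{Derivatives.}
Define
\[
\widetilde M_{u'u}(x)=\sum_{\text{paths from $u\in V_0$ to $u'\in V_\Lambda$}}\ \ \prod_{\zeta\text{ on the path}}\sigma'\big(g_\zeta(x)\big),
\]
where the sum is over all paths, open or not. Let $\beta_u$ be the bias of $h_{u^0}$. List the classes $(\cdot,+)$ before the classes $(\cdot,-)$. By the chain rule,
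\begin{equation}\label{eq:col}
\frac{\partial z}{\partial\beta_u}=\begin{pmatrix}\mu\\-\mu\end{pmatrix},\qquad\mu=\big(\widetilde M(x)+\eta\rho I\big)e_u .
\end{equation}
This vector is orthogonal to $\mathbf{1}$, so the input $x$ contributes $2\Vert\mu\Vert^2/C$ to $\F_{\beta_u\beta_u}$. The derivative with respect to the bias of $\bar h_{u^0}$ is the negative of \eqref{eq:col}, and it contributes the same amount.

For every other parameter, the derivative of $z$ does not depend on $\eta$. Indeed, the values of the hidden units do not depend on $\eta$. A parameter of a hidden unit outside $V_0$ reaches the logits only through the units of $V_\Lambda$. For a weight or bias of an output node, the derivative is a basis vector multiplied by the value of a hidden unit or by $1$.

Now $\Vert(\widetilde M+\rho I)e_u\Vert^2-\Vert(\widetilde M-\rho I)e_u\Vert^2=4\rho\widetilde M_{uu}$. Summing over the inputs and the $2B$ biases of $V_0$ gives
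\begin{equation}\label{eq:diff}
\tr\,\F(\theta_1)-\tr\,\F(\theta_{-1})=\frac{16\rho}{C}\sum_{x\in\Dx}\tr\,\widetilde M(x).
\end{equation}
An open path has $\Lambda+1=L$ vertices and contributes $\rho^L$ to $\widetilde M$. By \eqref{eq:act}, any other path contributes at most $4\exp((1-\lambda)/2)$ in absolute value. There are at most $|G|^\Lambda$ paths, so
\[
\Big|\sum_{x\in\Dx}\tr\,\widetilde M(x)-\rho^L\,\TT(G)\Big|\le2^m|G|^\Lambda\cdot4\exp\big((1-\lambda)/2\big).
\]
An integer $\lambda=O(m+\Lambda\log|G|)$ makes the right-hand side at most $\rho^L/8$. With \eqref{eq:diff}, this proves the first inequality in \eqref{eq:polar} and the bound on the parameters. For ReLU we have $\widetilde M=M$ exactly, and we take $\lambda=2$.

\paragraph{Remaining claims.}
Every edge leaving a hidden unit has weight in $\{-1,0,1\}$. By \eqref{eq:act}, all inputs, unit values and activation derivatives have absolute value at most $1$. There are at most $S^L$ paths from any node to a given logit, so every entry of $\partial z/\partial\theta$ is at most $S^L$ in absolute value. There are at most $S$ parameters and $\I(z)\preceq I$. Hence $\tr\,\F(\theta_\eta)\le2^mCS^{2L+1}$.

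Finally, let $\sigma$ be ReLU and let $\beta'_u$ be the bias of the logit $z_{u,+}$. Then $\partial z/\partial\beta'_u=e_{u,+}$. By \eqref{eq:col} with $\eta=0$, the input $x$ contributes $M_{uu}(x)/C$ to $\F_{\beta_u\beta'_u}(\theta_0)$. This is \eqref{eq:off}.
\end{proof}

\section{Proof of Theorems 4 and 5}\label{app:main}

\begin{proof}
Decreasing $\delta$ if necessary, assume $\delta<\gamma$. Take $\Lambda$ from Theorem~\ref{thm:trace} and let $L=\Lambda+1$. Let $G$ be a graph as in that theorem, with size bound $S_0$. Lemma~\ref{lem:net} turns it into $S$-instances, where $S\ge4$ is a constant multiple of $S_0$. Since $m=O(\log S)$, the parameters are $O(\log^2S)$. Writing down the networks and the inputs takes time $(S+S^\alpha)\log^{O(1)}S=O(S^{\Gamma-\delta})$.

By \eqref{eq:polar} and $C\le S$, we have $\tr\,\F(\theta_\eta)\le S^{\alpha+2L+2}$. Put
\[
a=\lceil\alpha\rceil+3L+4 .
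\]
A relative error of $S^{-a}$ is then an additive error of at most $S^{-(L+2)}\le\rho^{L+1}/C$. Substitute two such approximations, for $\eta=\pm1$, into \eqref{eq:polar}. The result is within $\frac18+\frac2{16}=\frac14$ of the integer $\TT(G)$, and rounding recovers it. Taking medians of a constant number of runs makes both approximations correct with probability at least $2/3$. An algorithm violating Theorem~\ref{thm:main} would thus violate Theorem~\ref{thm:trace}.

For Theorem~\ref{thm:off}, use $\theta_0$ and the pairs $(\beta_u,\beta'_u)$. By \eqref{eq:off}, the listed entries are nonnegative and sum to $\TT(G)/C$. They all vanish if and only if $\TT(G)=0$.
\end{proof}

\section{Proof of Corollary 6}

\begin{proof}
(i) Take $a$ from Theorem~\ref{thm:main} for $\delta/2$, and let $c=\delta/(2a)$. For $\varepsilon=S^{-a}$ the running time would be $O(S^{\Gamma-\delta/2})$, which that theorem excludes.

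(ii) The standard deviation of a sum is at most the sum of the standard deviations, and $\F_{ii}\ge0$. So the sum of the estimated entries is an unbiased estimate of $\tr\,\F$ with CV at most $S^{-a}/2$. By Chebyshev's inequality, it has relative error at most $S^{-a}$ with probability at least $3/4$. This contradicts Theorem~\ref{thm:main}.

(iii) Let $X_{ij}$ be the estimate, with standard deviation at most $A|\F_{ij}|$ for a constant $A$. If $\F_{ij}=0$, then $X_{ij}=0$ almost surely. Otherwise, the Cauchy--Schwarz inequality gives
\[
\mathbb{P}(X_{ij}\ne0)\ge\frac{(\mathbb{E}X_{ij})^2}{\mathbb{E}X_{ij}^2}\ge\frac1{1+A^2}.
\]
A constant number of runs therefore solves the problem in Theorem~\ref{thm:off}.
\end{proof}

\section{Proof of Theorem 7}

\begin{proof}
Assume $\delta<\gamma$. Order the query nodes of the branching program topologically, and let the state be the current node. Stage $t$ reads the variable queried at node $t$. If the state is node $t$, it moves to the appropriate successor; otherwise it stays. This is a $(T,1,W)$-program with $T,W\le2^{o(N)}$.

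Choose $\kappa$, $D$, $m$, $m'$, $b$ and $S$ as in Appendix~\ref{app:trace}. Since $D$ is constant, \eqref{eq:small} holds for large $N$. Lemmas~\ref{lem:encode} and~\ref{lem:net} give ReLU $O(S)$-instances of depth at most $L=(T+1)(D+2)+1=2^{o(N)}$. The calculation in Appendix~\ref{app:main} does not require $L$ to be constant. It shows that two traces, each with $\log(1/\varepsilon)=O(L\log S)=2^{o(N)}$, determine $\TT(G)$ and hence the number of satisfying assignments. By \eqref{eq:saving}, the total time is $2^{(1-\kappa)N+o(N)}$.
\end{proof}

\section{Proof of Theorem 8}

\begin{proof}
Apply Theorem~\ref{thm:trace} with $\alpha=0$. The graph has no labels, and there is a single matrix $M$. Make the $d=B$ vertices of $V_0$ input nodes, with values $\xi\in\mathbb{R}^d$. Make every other vertex a $\tanh$ unit with zero bias and incoming weights equal to $1$. Let the output $f_u(\xi)$ be the value at $u\in V_\Lambda$. Since $\tanh(0)=0$ and $\tanh'(0)=1$, we have $f(0)=0$, and the Jacobian of $f$ at the origin is $M$. Its divergence there is $\TT(G)$, which proves (i).

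For (ii), let
\[
\varphi(\xi)=\sum_{u\in U}\Big[\tanh\big(1+f_u(\xi)+\xi_u\big)-\tanh\big(1+f_u(\xi)-\xi_u\big)\Big].
\]
At the origin, the terms that contain second derivatives of $f_u$ cancel. The Laplacian is therefore
\[
\tanh''(1)\sum_{u\in U}\Big(\Vert\nabla f_u(0)+e_u\Vert^2-\Vert\nabla f_u(0)-e_u\Vert^2\Big)=4\tanh''(1)\,\TT(G),
\]
and $\tanh''(1)\ne0$. Both networks have size $O(|G|)$ and depth at most $\Lambda+2$.
\end{proof}

\section{Proof of Theorem 9}

\begin{proof}
Assume $\delta<1$. Apply Theorem~\ref{thm:trace} with $\alpha=0$ and $\gamma=1$, so that $\Gamma=2$, and let $k=\Lambda$. Identify each terminal in $V_0$ with its copy in $V_\Lambda$. The resulting graph has at most $S$ edges, and every edge increases the layer index by one modulo $k$. A directed $k$-cycle therefore visits each layer exactly once. Such cycles correspond to the paths of $G$ from a terminal to its own copy, so one exists if and only if $\TT(G)\ne0$. Detecting it in time $O(E^{2-\delta})$ would contradict Theorem~\ref{thm:trace}.
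\end{proof}

\end{document}
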